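# Invariant Subspace Decomposition without Oracle Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coefficients of a linear model drift, old observations remain useful in the directions where the coefficients stay fixed. Invariant subspace decomposition (ISD) exploits this. Its finite sample guarantee shows that it beats least squares on recent data, provided that an oracle supplies the invariant and residual subspaces. We remove the oracle. The decomposition and its dimensions can be estimated by a single ridge regression over symmetric matrices, with no joint block diagonalization and no uniqueness assumption. For sub-Gaussian data and a sufficiently long history, the resulting estimator satisfies both oracle inequalities with an explicit remainder of order $1/n$. For Gaussian data, a shrinkage version never does worse than least squares and attains the minimax rate, which we determine. The history length we require in the Gaussian case is optimal up to logarithms and the number of time windows.

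## 1 Introduction

In a system that changes over time, recent data are relevant but scarce, while older data are plentiful but may be outdated. Varying-coefficient methods resolve this tension by smoothing locally (Hastie and Tibshirani, 1993). Invariance-based methods look for structure shared by all observations (Meinshausen and Bühlmann, 2015; Peters et al., 2016).

Lazzaretto, Peters and Pfister (2025) combine the two ideas in the model

$$Y_t=X_t^\top\gamma_{0,t}+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid X_t]=0.\tag{1}$$

They split $\mathbb R^p$ into an invariant subspace of dimension $d$, fitted on $n$ historical observations, and a residual subspace of dimension $r=p-d$, fitted on $m$ recent ones. Their Theorem 3 bounds the mean squared prediction error (MSPE) by a quantity of order $r/m+d/n$. It also shows that the gain over ordinary least squares (OLS) on the recent data is at least $\sigma^2d/m-O(1/n)$. Both statements assume that the subspaces are known. In practice they are estimated by approximate joint block diagonalization followed by thresholding, a step those authors identify as the main limitation of the method.

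The closest later work is by Lazzaretto et al. (2026), who study how errors of that procedure propagate to the regret of a bandit algorithm. Perturbation results for joint block diagonalization (Cai and Li, 2019; Cai and Li, 2021) need the matrices themselves to determine the blocks, which fails for isotropic covariates. Guarantees for multi-task representation learning (Du et al., 2021; Tripuraneni et al., 2021) need the observed coefficients to span the subspace, which ISD does not require. Zhou et al. (2026) obtain local minimax rates for an invariant subspace in a different model, using a computationally inefficient estimator. We know of no earlier minimax analysis of ISD with estimated subspaces.

In this work, we construct a polynomial-time estimator for which the total cost of learning the subspaces and the invariant component is of order

$$\rho_n:=\frac pn\Big(\tau^2+\frac{B^2}{\kappa}\Big).\tag{2}$$

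Here $\tau$ is the historical noise level and $B$ bounds the distance from the new parameter to the historical average. The constant $\kappa$ measures how well covariances and coefficients jointly determine the orientation of the subspaces. We also prove a matching lower bound. In particular, the extrapolation term $B^2p/(n\kappa)$, which is absent from the oracle analysis, cannot be avoided.

Several ingredients are borrowed. Our residual subspace is the reachable subspace of a switched linear system (Sun et al., 2002). Maehara and Murota (2011) use approximately commuting matrices for block diagonalization. The operator behind our ridge regression has the form studied by Lindblad (1976), and we analyze it with the inequalities of Kadison (1952) and of Stroock and Varopoulos (see Varopoulos, 1985). Gaussian concentration and sign symmetry were applied to empirical spectral projections by Koltchinskii and Lounici (2016) and Fan et al. (2019), respectively.

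Section 2 identifies the decomposition at the population level. Section 3 gives the estimator and our main result, Theorem 3. Section 4 proves optimality. All proofs are in the appendices.

## 2 A canonical invariant subspace decomposition

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $[A,Q]=AQ-QA$. Matrices and tuples of matrices carry the Frobenius inner product and norm $\|\cdot\|_F$.

**Setting 1.** The pairs $(X_t,Y_t)$ are independent and satisfy (1). Each $X_t\in\mathbb R^p$ is centered, with positive definite covariance $\Sigma_t$. The *historical data* are indexed by $[n]=\{1,\dots,n\}$, which is split into windows $\mathcal I_1,\dots,\mathcal I_K$ of length $w=n/K$. The *adaptation data* $(\mathbf X^{\rm ad},\mathbf Y^{\rm ad})$ are $m$ later observations with $\mathbb E[\epsilon_t^2\mid X_t]=\sigma^2$. They share their parameter and covariance with a subsequent time point $t^*$. For an estimator $\tilde\gamma$ we set

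$$\operatorname{MSPE}(\tilde\gamma):=\mathbb E[(X_{t^*}^\top(\tilde\gamma-\gamma_{0,t^*}))^2].$$

### 2.1 Invariant and residual subspaces

Call a subspace *stable* if every $\Sigma_t$, $t\in[n]$, maps it into itself. We define $\mathcal S^{\rm res}$ as the smallest stable subspace containing all differences $\gamma_{0,t}-\gamma_{0,s}$ with $s,t\in[n]$, and put $\mathcal S^{\rm inv}:=(\mathcal S^{\rm res})^\perp$. Let $P$ and $R=I-P$ be the orthogonal projections onto $\mathcal S^{\rm inv}$ and $\mathcal S^{\rm res}$. Their ranks are $d$ and $r$, and we assume $d,r\ge1$. The *invariant component* $\beta^{\rm inv}:=P\gamma_{0,t}$ does not depend on $t\in[n]$.

Lazzaretto et al. (2025) start instead from an *irreducible partition*, an orthogonal decomposition of $\mathbb R^p$ into as many nonzero stable subspaces as possible. Their invariant subspace is the sum of those parts on which the maximizer of the explained variance $\operatorname{Var}(Y_t)-\operatorname{Var}(Y_t-X_t^\top\beta)$ is constant over $t\in[n]$. They assume that this sum does not depend on the partition.

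**Proposition 1.** *The space $\mathcal S^{\rm inv}$ contains the invariant subspace of every irreducible partition and equals it for at least one.*

The two definitions thus agree under their uniqueness assumption. Without it, ours gives the decomposition of maximal invariant dimension considered by Lazzaretto et al. (2026).

**Assumption 1 (generalization).** $P\gamma_{0,t^*}=\beta^{\rm inv}$.

By Proposition 1, this follows from the generalization assumption of Lazzaretto et al. (2025). We do not require the two subspaces to remain uncorrelated at time $t^*$.

### 2.2 Identifying the subspaces using ridge regression

Define the window averages

$$\bar\Sigma_k:=\frac1w\sum_{t\in\mathcal I_k}\Sigma_t,\qquad \bar\gamma_k:=\bar\Sigma_k^{-1}\frac1w\sum_{t\in\mathcal I_k}\Sigma_t\gamma_{0,t},\qquad\bar\gamma:=\frac1K\sum_{k=1}^K\bar\gamma_k.$$

Since $P$ commutes with every $\Sigma_t$, $t\in[n]$, it commutes with $\bar\Sigma_k$, and $P\bar\gamma_k=\beta^{\rm inv}$. This holds however quickly the model changes within a window.

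**Assumption 2 (identification).** The smallest subspace that contains all $\bar\gamma_k-\bar\gamma$ and is mapped into itself by all $\bar\Sigma_k$ is $\mathcal S^{\rm res}$.

This is automatic if $\Sigma_t$ and $\gamma_{0,t}$ are constant on windows. In general, it says that averaging does not hide part of the residual subspace.

Let $A_k:=\bar\Sigma_k/\sqrt K$. For a scale $\tau>0$, let $G\in\mathbb R^{p\times K}$ have columns $(\bar\gamma_k-\bar\gamma)/(\tau\sqrt K)$. For symmetric $Q\in\mathbb R^{p\times p}$, define

$$\nabla Q:=\big([A_1,Q],\dots,[A_K,Q],\,QG\big).$$

Then $\nabla P=0$. We call a symmetric $Q$ *off-diagonal* if $PQP=RQR=0$.

**Theorem 1.** *Under Assumption 2 there are $\kappa_0,\kappa>0$ such that*

$$\begin{aligned}\|\nabla Q\|_F^2&\ge\kappa_0\|RQ\|_F^2&&\text{for all symmetric }Q,\\ \|\nabla Q\|_F^2&\ge\kappa\|Q\|_F^2&&\text{for all off-diagonal }Q.\end{aligned}\tag{3}$$

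*Moreover,*

$$P=\lim_{\lambda\downarrow0}\ \operatorname*{arg\,min}_{Q=Q^\top}\ \big\{\|\nabla Q\|_F^2+\lambda\|Q-I\|_F^2\big\}.$$

From now on, $\kappa$ and $\kappa_0$ are any positive numbers satisfying (3), normalized so that $\kappa\le n$ and $\kappa_0\le\min(1,2\kappa)$. One can always take $\kappa=\kappa_0/2$. The constant $\kappa_0$ will determine how much history is needed, and $\kappa$ will determine the rate.

**Example 1.** (a) If $\Sigma_t=I$ for all $t$, every orthonormal basis gives an irreducible partition, and the uniqueness assumption fails. Still, (3) holds whenever $\kappa_0$ and $2\kappa$ are at most the $r$-th largest eigenvalue of $GG^\top$.

(b) Let $K=2$, let $\Sigma_t=\Sigma$ have distinct eigenvalues, and let $\gamma_{0,t}$ jump once, between the two windows. Then $\mathcal S^{\rm res}$ is spanned by the eigenvectors that are not orthogonal to the jump. Its dimension can be large, although the coefficients vary only along a line. For $\kappa$ one can take the squared distance between the spectra of $\Sigma$ on the two subspaces.

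## 3 The estimator and its finite sample generalization guarantee

### 3.1 Estimating the subspace decomposition

**Algorithm 1 (ridge ISD).** The tuning parameters are $\tau$ and $\lambda$.

1. Compute $\hat\Sigma_k:=w^{-1}\sum_{t\in\mathcal I_k}X_tX_t^\top$. If some $\lambda_{\min}(\hat\Sigma_k)<1/n$, set $\hat P:=0$ and $\hat\gamma:=0$, and go to step 4.
2. Compute the OLS estimate $\hat\gamma_k$ in each window, and their average $\hat\gamma$. Define $\hat\nabla$ by substituting $\hat\Sigma_k,\hat\gamma_k,\hat\gamma$ for $\bar\Sigma_k,\bar\gamma_k,\bar\gamma$ in $\nabla$.
3. Let $\hat Q$ minimize $\|\hat\nabla Q\|_F^2+\lambda\|Q-I\|_F^2$ over symmetric $Q$. Let $\hat P$ be the spectral projection of $\hat Q$ for the eigenvalues above $1/2$.
4. Set $\hat\beta^{\rm inv}:=\hat P\hat\gamma$, $\hat{\mathcal S}^{\rm res}:=\ker\hat P$ and $\hat r:=\dim\hat{\mathcal S}^{\rm res}$.
5. Let $\hat\gamma^{\rm ISD}$ be the least squares fit to the adaptation data over $\hat\beta^{\rm inv}+\hat{\mathcal S}^{\rm res}$.

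Step 3 consists of one linear system in $p(p+1)/2$ unknowns and one eigendecomposition. The dimension $r$ is not an input.

For $t\in\mathcal I_k$, let $\eta_t:=Y_t-X_t^\top\bar\gamma_k$ and $\xi_t:=(X_t,\eta_t/\tau)\in\mathbb R^{p+1}$.

**Assumption 3 (tails).** We have $\sigma\le\tau$, and there is $a\ge1$ with $\Sigma_{t^*}\preceq aI$ and $\bar\Sigma_k\succeq I/a$ for all $k$. For all $t\in[n]$ and all symmetric $T$,

$$\mathbb E[\xi_t\xi_t^\top]\preceq aI,\qquad\big\|\xi_t^\top T\xi_t-\mathbb E[\xi_t^\top T\xi_t]\big\|_{\psi_1}\le a\|T\|_F,$$

where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

All uniformly sub-Gaussian $\xi_t$ satisfy the last display for some $a$ depending on $p$. For bounded linear images of vectors with independent sub-Gaussian coordinates, $a$ is dimension-free (Rudelson and Vershynin, 2013). The scale $\tau$ has to cover only the noise and the drift within windows. The drift between windows is unrestricted.

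Below, $C$ denotes constants that depend only on $a$. Put $\nu:=K(p+\log n)/n$. For a sufficiently large constant $C_0=C_0(a)$, we require

$$C_0\,\ell\,\nu\le\lambda\le\frac{\kappa_0}{C_0\,\ell}.\tag{4}$$

In general $\ell:=Kr$. If $(X_t,\epsilon_t)$ is Gaussian for all $t\in[n]$, one may instead take $\ell:=\log(2p)$. Condition (4) can be met as soon as

$$n\ge C_0^2\,\ell^2K(p+\log n)/\kappa_0.\tag{5}$$

In the Gaussian case, the left endpoint in (4) involves none of $r$, $\kappa$ and $\kappa_0$. For fixed $p,K,a,\kappa_0$, the choice $\lambda=n^{-1/2}$ satisfies (4) for all large $n$.

**Theorem 2.** *Under Assumptions 2 and 3 and condition (4),*

$$\mathbb P(\hat r\ne r)\le n^{-4},\qquad\mathbb E\|\hat P-P\|^2\le\frac{Cp}{n\kappa},\qquad\mathbb E|\hat P(\hat\gamma-\bar\gamma)|^2\le\frac{C\tau^2p}{n}.$$

The rates contain no logarithm and no factor of $K$ or $r$, although each window has only $n/K$ observations. Since $\hat\beta^{\rm inv}-\beta^{\rm inv}=\hat P(\hat\gamma-\bar\gamma)+(\hat P-P)\bar\gamma$, we also obtain a guarantee for the zero-shot task, in which no adaptation data are available:

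$$\mathbb E|\hat\beta^{\rm inv}-\beta^{\rm inv}|^2\le\frac{Cp}n\Big(\tau^2+\frac{|\bar\gamma|^2}\kappa\Big).$$

### 3.2 Finite sample generalization guarantee

Let $\hat\gamma^{\rm OLS}$ be the OLS estimator on the adaptation data. Define

$$W:=\tfrac1m\Sigma_{t^*}^{-1/2}(\mathbf X^{\rm ad})^\top\mathbf X^{\rm ad}\Sigma_{t^*}^{-1/2},\qquad C_{\rm res}:=\|\mathbb EW^{-1}\|,\qquad\omega:=\Big\|\mathbb E\frac{I+W}{\lambda_{\min}(W)}\Big\|.$$

Note that $\omega\ge\max(1,C_{\rm res})$.

**Theorem 3.** *Suppose that Assumptions 1–3 and (4) hold, that $\omega<\infty$, and that $|\gamma_{0,t^*}-\bar\gamma|\le B$. Then, with $\rho_n$ as in (2),*

$$\operatorname{MSPE}(\hat\gamma^{\rm ISD})\le\sigma^2\frac rm\,C_{\rm res}+C\omega\rho_n,$$

$$\operatorname{MSPE}(\hat\gamma^{\rm OLS})-\operatorname{MSPE}(\hat\gamma^{\rm ISD})\ge\sigma^2\frac dm-C\omega\rho_n.$$

These are the two conclusions of Theorem 3 of Lazzaretto et al. (2025), with the same leading terms and with estimated subspaces. That theorem assumes $\lambda_{\min}((\mathbf X^{\rm ad})^\top\mathbf X^{\rm ad}/m)\ge c$ almost surely. This gives $\omega\le2\|\Sigma_{t^*}\|/c$ and $C_{\rm res}\le\|\Sigma_{t^*}\|/c$, the constant in their proof. The almost sure bound excludes Gaussian designs, whereas $\omega<\infty$ allows them.

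In exchange for the oracle, we use Assumptions 2 and 3 and the history length (5). The next section shows that some requirement like (5) is necessary.

## 4 Optimality in the adaptation task

When $B$ is very large, a small error in the subspaces can make ISD worse than OLS. Shrinkage in the manner of James and Stein (1961) prevents this. Let $\hat d:=p-\hat r$ and

$$\hat\gamma^{\rm JS}:=\hat\gamma^{\rm ISD}+\phi\,(\hat\gamma^{\rm OLS}-\hat\gamma^{\rm ISD}),\qquad\phi:=1-\frac{\hat d-2}{m-p+2}\cdot\frac{|\mathbf Y^{\rm ad}-\mathbf X^{\rm ad}\hat\gamma^{\rm OLS}|^2}{|\mathbf X^{\rm ad}(\hat\gamma^{\rm OLS}-\hat\gamma^{\rm ISD})|^2},$$

where we set $\phi:=1$ if $\hat d\le2$.

**Theorem 4.** *Let the adaptation data be Gaussian with $\sigma>0$, and let $m\ge2p+3$. Whatever the historical data are,*

$$\operatorname{MSPE}(\hat\gamma^{\rm JS})\le\operatorname{MSPE}(\hat\gamma^{\rm OLS})=\frac{\sigma^2p}{m-p-1}.$$

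*If also Assumptions 1–3 and (4) hold and $|\gamma_{0,t^*}-\bar\gamma|\le B$, then*

$$\operatorname{MSPE}(\hat\gamma^{\rm ISD})\le\frac{\sigma^2r}{m-r-1}+C\rho_n,\qquad\operatorname{MSPE}(\hat\gamma^{\rm JS})\le C\Big(\frac{\sigma^2r}m+\rho_n\Big).$$

The term $\sigma^2r/(m-r-1)$ is exactly the error of least squares when both $\mathcal S^{\rm res}$ and $\beta^{\rm inv}$ are given.

For the lower bound, fix $n,m,K,p,r,\kappa,\kappa_0$, noise levels $0<\sigma\le\tau$, and $a$ larger than a suitable absolute constant. Let $\mathcal P$ be the class of Gaussian models in Setting 1 that satisfy Assumptions 1–3, (3) and $|\gamma_{0,t^*}-\bar\gamma|\le B$.

**Theorem 5.** *Let $K>r$ and $B^2\ge\sigma^2r/m$. For an absolute constant $c>0$,*

$$\inf_{\tilde\gamma}\sup_{\mathcal P}\operatorname{MSPE}(\tilde\gamma)\ge c\left[\frac{\sigma^2r}m+\min\Big\{\frac{\sigma^2p}m,\ \frac{\tau^2p}n+B^2\min\Big(1,\frac p{n\kappa}\Big)\Big\}\right],$$

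*where $\tilde\gamma$ may use both data sets. The same bound holds for $3\le K\le r$ and $\kappa\le1$, provided that $\kappa_0$ is below a positive constant depending only on $r$ and $\kappa$.*

Condition (5) implies $n\kappa\ge p$. Hence, in the setting of Theorem 5, if $m\ge2p+3$ and (5) holds with $\ell=\log(2p)$, then

$$\inf_{\tilde\gamma}\sup_{\mathcal P}\operatorname{MSPE}(\tilde\gamma)\asymp\frac{\sigma^2r}m+\min\Big\{\frac{\sigma^2p}m,\ \frac pn\Big(\tau^2+\frac{B^2}\kappa\Big)\Big\}.$$

The constants depend only on $a$, and $\hat\gamma^{\rm JS}$ attains this rate.

Conversely, if $n\kappa\le p$ and $B^2\ge\sigma^2p/m$, no estimator improves on the OLS rate. For $\kappa_0\asymp\kappa$, the Gaussian version of (5) is therefore necessary up to logarithms and the factor $K$.

## 5 Summary

Under window identifiability and sub-Gaussian tails, the finite sample guarantee of ISD holds without oracle subspaces. A ridge regression recovers the decomposition, and in Gaussian models the additional prediction error has the smallest possible order. We have not determined the optimal dependence of (5) on $K$, nor whether $\ell=\log(2p)$ suffices for non-Gaussian data.

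## Appendix A. Auxiliary results

This appendix is deterministic, and Lemmas 1–3 assume (3). On symmetric matrices, the operator $L:=\nabla^*\nabla$ is

$$LQ=\sum_k[A_k,[A_k,Q]]+\tfrac12(GG^\top Q+QGG^\top).$$

Each $A_k$ commutes with $P$, and $G=RG$. Hence $L$ preserves the orthogonal decomposition of the symmetric matrices into three blocks: those of the form $PQP$, those of the form $RQR$, and the off-diagonal ones. If $N$ is off-diagonal with $\|N\|_F=1$ and $\mu>0$, then $M_\mu:=(L+\mu)^{-1}N$ is off-diagonal, and (3) gives

$$\|M_\mu\|_F\le\frac1{\kappa+\mu},\qquad\|\nabla M_\mu\|_F^2\le\langle M_\mu,N\rangle\le\frac1\kappa.\tag{6}$$

Consider arbitrary perturbations $\hat A_k=A_k+E_k$, with $E_k$ symmetric, and $\hat G=G+F$. Let $\hat\nabla$ and $\hat L=\hat\nabla^*\hat\nabla$ be the corresponding operators. The ridge solution is $\hat Q=\lambda(\hat L+\lambda)^{-1}I$. Put

$$\Delta:=\hat\nabla-\nabla,\qquad H:=\hat Q-P,\qquad\zeta^2:=\sum_k\|E_k\|^2+\|F\|_F^2.$$

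Since $[E_k,P]=-[E_k,R]$ and $\nabla P=0$, we have, for all symmetric $M$,

$$\|\Delta M\|_F\le2\zeta\|M\|_F,\qquad\|\Delta P\|_F\le2\zeta\sqrt r,\qquad(\hat L+\lambda)H=\lambda R-\hat\nabla^*\Delta P.\tag{7}$$

Combining the first bound with (3) gives

$$\kappa_0\|RM\|_F^2\le2\|\hat\nabla M\|_F^2+8\zeta^2\|M\|_F^2.\tag{8}$$

We also use the identity $\hat L-L=\hat\nabla^*\Delta+\Delta^*\nabla$.

**Lemma 1 (linearization).** *Let $4\zeta^2\le\lambda$ and $\vartheta:=\zeta/\sqrt\lambda+\sqrt{\lambda/\kappa_0}$. Then $\|H\|_F\le2\sqrt r\,\vartheta$. For $N$ and $M_\lambda$ as in (6),*

$$\big|\langle N,\hat Q\rangle+\langle\nabla M_\lambda,\Delta P\rangle\big|\le8\sqrt r\,\vartheta\zeta/\sqrt\kappa.$$

*Proof.* Let $x^2:=\|\hat\nabla H\|_F^2+\lambda\|H\|_F^2$. By (8), $\kappa_0\|RH\|_F^2\le2x^2$. Pairing the equation in (7) with $H$ gives

$$x^2\le\lambda\sqrt r\,\|RH\|_F+2\zeta\sqrt r\,x.$$

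Hence $x\le2\sqrt{r\lambda}\,\vartheta$. This proves the first claim, and also

$$\|\hat\nabla\hat Q\|_F\le x+\|\Delta P\|_F\le4\sqrt{r\lambda}\,\vartheta.$$

Since $\operatorname{tr}M_\lambda=0$ and $(\hat L+\lambda)\hat Q=\lambda I$,

$$\langle N,\hat Q\rangle=-\langle(\hat L-L)M_\lambda,\hat Q\rangle=-\langle\nabla M_\lambda,\Delta P\rangle-\langle\nabla M_\lambda,\Delta H\rangle-\langle\Delta M_\lambda,\hat\nabla\hat Q\rangle.$$

By (6), (7) and $\sqrt\lambda/(\kappa+\lambda)\le1/(2\sqrt\kappa)$, each of the last two terms is at most $4\sqrt r\,\vartheta\zeta/\sqrt\kappa$ in absolute value. ∎

The next two lemmas avoid the factor $\sqrt r$. They yield the shorter history length in the Gaussian case.

**Lemma 2 (localization in operator norm).** *Let $q\ge5+\log_2p$ be an even integer. If $128q\zeta^2\le\lambda\le\kappa_0/(16q)$, then $\|H\|\le1/4$.*

*Proof.* Let $H$ have eigenvalues $h_i$ and orthonormal eigenvectors $x_i$, and take matrix entries in this basis. Let

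$$\delta_{ij}:=(q-1)\int_0^1(sh_i+(1-s)h_j)^{q-2}\,ds.$$

Then $h_j^{q-1}-h_i^{q-1}=\delta_{ij}(h_j-h_i)$. By convexity, $0\le\delta_{ij}\le(q-1)(h_i^{q-2}+h_j^{q-2})/2$. Define

$$\mathcal D:=\langle\hat\nabla H,\hat\nabla H^{q-1}\rangle=\sum_{k,i,j}(\hat A_k)_{ij}^2\,\delta_{ij}(h_i-h_j)^2+\sum_ih_i^q|\hat G^\top x_i|^2.$$

We first bound the source term. Since $\|[E_k,P]\|\le\|E_k\|$, the Cauchy–Schwarz inequality gives

$$\langle\Delta P,\hat\nabla H^{q-1}\rangle^2\le\mathcal D\Big(\sum_{k,i,j}[E_k,P]_{ij}^2\,\delta_{ij}+\sum_ih_i^{q-2}|F^\top Px_i|^2\Big)\le\mathcal D\,q\zeta^2\operatorname{tr}H^{q-2}.$$

Pairing the equation in (7) with $H^{q-1}$ therefore yields

$$\tfrac12\mathcal D+\lambda\operatorname{tr}H^q\le\lambda\operatorname{tr}(RH^{q-1})+\tfrac12q\zeta^2\operatorname{tr}H^{q-2}.$$

Next we bound $\mathcal D$ from below. Let $g(h):=\operatorname{sign}(h)|h|^{q/2}$. Cauchy–Schwarz applied to $\int g'$ gives the Stroock–Varopoulos inequality

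$$(g(h_i)-g(h_j))^2\le\frac{q^2}{4(q-1)}\,\delta_{ij}(h_i-h_j)^2.$$

Hence $\|\hat\nabla g(H)\|_F^2\le q\mathcal D/2$. Applying (8) to $g(H)$ gives $\kappa_0\operatorname{tr}(RH^q)\le q\mathcal D+8\zeta^2\operatorname{tr}H^q$.

With $\pi_i:=x_i^\top Rx_i\in[0,1]$, the two bounds combine to

$$\sum_i\Big[\pi_i\Big(\frac{\kappa_0}{2q}h_i^q-\lambda h_i^{q-1}\Big)+\Big(\lambda-\frac{4\zeta^2}q\Big)h_i^q-\frac{q\zeta^2}2h_i^{q-2}\Big]\le0.$$

By the conditions on $\lambda$, a summand with $|h_i|\ge1/8$ is at least $\lambda h_i^q/2$. Every other summand is at least $-2\lambda8^{1-q}$. If $\|H\|>1/4$, it follows that $4^{-q}/2<2p\,8^{1-q}$. This means $2^q<32p$, contradicting the choice of $q$. ∎

**Lemma 3 (Lipschitz bound).** *Let $N$ be off-diagonal with $\|N\|_F=1$. At every point where $\zeta^2\le\lambda$, the gradient of $\langle N,\hat Q\rangle$ with respect to $(\hat A_1,\dots,\hat A_K,\hat G)$ has Frobenius norm at most $25/\sqrt\kappa$.*

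*Proof.* Write $J_\mu:=(\hat L+\mu)^{-1}$ and $M:=J_\lambda N$. Put

$$Z_k:=[\hat A_k,\hat Q],\qquad\Gamma:=2\sum_kZ_k^\top Z_k+\hat Q\hat G\hat G^\top\hat Q.$$

Consider a direction $(\dot A_1,\dots,\dot A_K,\dot G)$ of unit Frobenius norm, with associated operator $\dot\nabla$. Differentiating $(\hat L+\lambda)\hat Q=\lambda I$ shows that the directional derivative equals

$$-\langle\hat\nabla M,\dot\nabla\hat Q\rangle-\langle\dot\nabla M,\hat\nabla\hat Q\rangle.$$

The first term is at most $2\|\hat Q\|\,\|\hat\nabla M\|_F$ in absolute value. As $Z_k$ is antisymmetric, the second is at most

$$2\sum_k\|\dot A_k\|_F\|Z_kM\|_F+\|\dot G\|_F\|M\hat Q\hat G\|_F\le\sqrt2\,\|\Gamma^{1/2}M\|_F.$$

We bound these quantities in four steps.

*Step 1: positivity.* Suppose $(\hat L+\mu)T\succeq0$, and let $x$ be a unit eigenvector for the smallest eigenvalue $s$ of $T$. Then

$$x^\top[\hat A_k,[\hat A_k,T]]x=2(\hat A_kx)^\top(sI-T)\hat A_kx\le0.$$

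Hence $0\le s(\mu+|\hat G^\top x|^2)$, so $T\succeq0$. Thus $\Phi:=\mu J_\mu$ preserves positive semidefiniteness. Also $\Phi(I)=I-J_\mu(\hat G\hat G^\top)\preceq I$. In particular, $0\preceq\hat Q\preceq I$.

For a symmetric $T$ with spectral decomposition $\sum_is_i\Pi_i$, expanding

$$\sum_i(s_iI-\Phi(T))\,\Phi(\Pi_i)\,(s_iI-\Phi(T))\succeq0$$

and using $\Phi(I)\preceq I$ gives Kadison's inequality $\Phi(T)^2\preceq\Phi(T^2)$.

*Step 2: the first term.* Let $y^2:=\|\hat\nabla M\|_F^2+\lambda\|M\|_F^2=\langle N,M\rangle$. Since $L$ preserves the three blocks, (3) and (7) give

$$y^2\le\|\nabla M\|_F/\sqrt\kappa\le(\|\hat\nabla M\|_F+2\zeta\|M\|_F)/\sqrt\kappa\le y\sqrt{5/\kappa}.$$

Therefore $\|\hat\nabla M\|_F\le\sqrt{5/\kappa}$.

*Step 3: a bound on $\Gamma$.* The product rule for commutators and $\hat L\hat Q=\lambda(I-\hat Q)$ give

$$\Gamma=(\hat L\hat Q)\hat Q+\hat Q(\hat L\hat Q)-\hat L(\hat Q^2)=2\lambda(\hat Q-\hat Q^2)-\hat L(\hat Q^2).$$

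For $\mu\ge\lambda$, Step 1 then shows

$$J_\mu\Gamma=2\lambda J_\mu(\hat Q-\hat Q^2)-\hat Q^2+\mu J_\mu(\hat Q^2)\preceq\tfrac32I.$$

By Kadison's inequality and self-adjointness of $J_\mu$, every symmetric $T$ satisfies

$$\|\Gamma^{1/2}J_\mu T\|_F^2\le\frac1\mu\operatorname{tr}\big(\Gamma J_\mu(T^2)\big)=\frac1\mu\operatorname{tr}\big((J_\mu\Gamma)T^2\big)\le\frac3{2\mu}\|T\|_F^2.\tag{9}$$

*Step 4: the second term.* The resolvent identity reads $J_\mu N=M_\mu-J_\mu(\hat\nabla^*\Delta+\Delta^*\nabla)M_\mu$. The operators $J_\mu$ and $J_\mu\hat\nabla^*$ have norms at most $1/\mu$ and $1/(2\sqrt\mu)$. For $\mu\ge\lambda$, (6) and (7) thus give

$$\|J_\mu N\|_F\le\frac2{\kappa+\mu}+\frac{2\sqrt\lambda}{\mu\sqrt\kappa}.$$

Since $J_\lambda=\int_\lambda^\infty J_\mu^2\,d\mu$, applying (9) to $T=J_\mu N$ yields

$$\|\Gamma^{1/2}M\|_F\le\int_\lambda^\infty\sqrt{\frac3{2\mu}}\Big(\frac2{\kappa+\mu}+\frac{2\sqrt\lambda}{\mu\sqrt\kappa}\Big)d\mu\le\sqrt{\frac32}\,\frac{2\pi+4}{\sqrt\kappa}.$$

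Finally, $2\sqrt5+\sqrt3(2\pi+4)<25$. ∎

**Lemma 4 (rounding).** *If $\|H\|\le1/4$, then $\hat r=r$ and $\|\hat P-P\|\le2\|P\hat QR\|$.*

*Proof.* By Weyl's inequality, $d$ eigenvalues of $\hat Q$ are at least $3/4$ and the others are at most $1/4$. So $\hat P$ and $P$ have equal rank, which implies $\|\hat P-P\|=\|\hat PR\|$. The identity

$$\hat Q\hat PR=\hat P(P\hat QR)+(\hat PR)(RHR)$$

gives $\frac34\|\hat PR\|\le\|P\hat QR\|+\frac14\|\hat PR\|$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Up to a constant, the explained variance at time $t$ is $-(\beta-\gamma_{0,t})^\top\Sigma_t(\beta-\gamma_{0,t})$. If $\mathcal S$ is stable, so is $\mathcal S^\perp$, and the maximizer over $\mathcal S$ is the orthogonal projection of $\gamma_{0,t}$ onto $\mathcal S$. It is constant in $t$ exactly when $\mathcal S^\perp$ contains all parameter differences, that is, when $\mathcal S\subseteq\mathcal S^{\rm inv}$. This proves the inclusion.

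Now split each of $\mathcal S^{\rm inv}$ and $\mathcal S^{\rm res}$ orthogonally into minimal nonzero stable subspaces. The partial sums form a composition series. By the Jordan–Hölder theorem, no partition into stable subspaces has more parts. This partition is therefore irreducible, and its invariant subspace is $\mathcal S^{\rm inv}$. ∎

### B.2 Proof of Theorem 1

If $\nabla Q=0$, then $\ker Q$ contains the columns of $G$ and is mapped into itself by each $\bar\Sigma_k$. Assumption 2 gives $QR=0$. Hence $L$ is positive definite on the $RQR$ block and on the off-diagonal block. Since $L$ preserves the three blocks, (3) follows.

The ridge solution is $\lambda(L+\lambda)^{-1}I=P+\lambda(L+\lambda)^{-1}R$. The last term has Frobenius norm at most $\lambda\sqrt r/\kappa_0$, which tends to zero. ∎

### B.3 Proof of Theorem 2

We use three standard facts (Vershynin, 2018).

- *Bernstein's inequality.* For independent centered $U_i$, with probability at least $1-2e^{-x}$, we have $|\sum_iU_i|\le C(x\sum_i\|U_i\|_{\psi_1}^2)^{1/2}+Cx\max_i\|U_i\|_{\psi_1}$.
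- *Nets.* The unit sphere of $\mathbb R^j$ has a $1/4$-net of size at most $9^j$. The norm of a bilinear or quadratic form is at most twice its largest absolute value on such nets.
- *Gaussian concentration.* A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

**Step 1: the good event.** Let $\hat V_k:=w^{-1}\sum_{t\in\mathcal I_k}\xi_t\xi_t^\top$ and $V_k:=\mathbb E\hat V_k$. The upper left block of $\hat V_k$ is $\hat\Sigma_k$, and we call its upper right block $\hat z_k$. By the definition of $\bar\gamma_k$, we have $\mathbb E\hat z_k=0$. When $\hat\Sigma_k$ is invertible,

$$\hat\gamma_k-\bar\gamma_k=\tau\hat\Sigma_k^{-1}\hat z_k.$$

Condition (4) gives $\nu\le(C_0\ell)^{-2}$, and in particular $p\le w$. By Bernstein's inequality and a net, with probability at least $1-2e^{-x}$,

$$\|\hat V_k-V_k\|\le C\Big(\sqrt{\frac{p+x}w}+\frac{p+x}w\Big).$$

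For a suitable $C_1=C_1(a)$, the event $\mathcal G:=\{\max_k\|\hat V_k-V_k\|\le C_1\sqrt\nu\}$ therefore has probability at least $1-n^{-4}$. Moreover,

$$\chi^2:=\frac1K\sum_k\|\hat V_k-V_k\|^2\quad\text{satisfies}\quad\mathbb E\chi^2\le\frac{CKp}n.$$

For large $C_0$, on $\mathcal G$ we have $\hat\Sigma_k\succeq I/(2a)\succeq I/n$ and $|\hat z_k|\le1$. So the exception in step 1 of Algorithm 1 does not occur. The columns of $F$ are the vectors $\hat\Sigma_k^{-1}\hat z_k/\sqrt K$ minus their average. Consequently, on $\mathcal G$,

$$\zeta\le C\chi\le C\sqrt\nu,\qquad|\hat\gamma-\bar\gamma|\le C\tau\sqrt\nu.\tag{10}$$

Steps 2 and 3 show, for the two choices of $\ell$, that $\|H\|\le1/4$ on $\mathcal G$ and that

$$\mathbb E[\|P\hat QR\|^2\mathbf 1_{\mathcal G}]\le\frac{Cp}{n\kappa},\qquad\mathbb E[|P(\hat\gamma-\bar\gamma)|^2\mathbf 1_{\mathcal G}]\le\frac{C\tau^2p}n.\tag{11}$$

In both steps, $u\in\mathcal S^{\rm inv}$ and $v\in\mathcal S^{\rm res}$ are unit vectors and $N:=(uv^\top+vu^\top)/\sqrt2$. Thus $\|N\|_F=1$ and $\langle N,\hat Q\rangle=\sqrt2\,u^\top\hat Qv$.

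**Step 2: general data, $\ell=Kr$.** By (4) and (10), on $\mathcal G$ we have $4\zeta^2\le\lambda$ and $\vartheta\le1/(8\sqrt{Kr})$. Lemma 1 gives $\|H\|\le1/4$.

Let $\Lambda(u,v)$ be obtained from $\langle\nabla M_\lambda,\Delta P\rangle$ by replacing $\hat\Sigma_k^{-1}\hat z_k$ with $\bar\Sigma_k^{-1}\hat z_k$ in $F$. On $\mathcal G$,

$$|\hat\Sigma_k^{-1}\hat z_k-\bar\Sigma_k^{-1}\hat z_k|\le C\sqrt\nu\,\|\hat V_k-V_k\|\le CK^{-1/2}\|\hat V_k-V_k\|.\tag{12}$$

Lemma 1, (6) and (10) therefore give, on $\mathcal G$ and uniformly in $u$ and $v$,

$$|\langle N,\hat Q\rangle+\Lambda(u,v)|\le C\chi/\sqrt{K\kappa}.$$

The right-hand side has second moment at most $Cp/(n\kappa)$.

By (6), $\Lambda(u,v)$ is a deterministic linear functional of $(\hat V_k-V_k)_k$ with norm at most $C/\sqrt{K\kappa}$. Hence

$$\Lambda(u,v)=\sum_k\langle T_k,\hat V_k-V_k\rangle,\qquad\sum_k\|T_k\|_F^2\le\frac C{K\kappa},$$

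for deterministic symmetric $T_k$. Assumption 3 and Bernstein's inequality give

$$|\Lambda(u,v)|\le C(\sqrt x+x/\sqrt w)/\sqrt{n\kappa}$$

with probability at least $1-2e^{-x}$. The map $\Lambda$ is bilinear in $(u,v)$. A union bound over $9^p$ pairs of net points, together with $p\le w$, gives $\mathbb E\sup_{u,v}\Lambda(u,v)^2\le Cp/(n\kappa)$. This proves the first bound in (11).

By (12), on $\mathcal G$ the vector $\hat\gamma-\bar\gamma$ differs from $\tau K^{-1}\sum_k\bar\Sigma_k^{-1}\hat z_k$ by at most $C\tau\chi/\sqrt K$. The $\hat z_k$ are independent and centered, with $\mathbb E|\hat z_k|^2\le Cp/w$. The second bound in (11) follows.

**Step 3: Gaussian data, $\ell=\log(2p)$.** By (4) and (10), Lemma 2 applies on $\mathcal G$ with the smallest admissible $q$. It gives $\|H\|\le1/4$.

The inequality defining $\mathcal G$ describes a convex set of tuples $(\hat V_k)_k$. Equip this set with the norm $(K^{-1}\sum_k\|\cdot\|_F^2)^{1/2}$. Throughout the set, $\hat\Sigma_k\succeq I/(2a)$, $|\hat z_k|\le1$ and $\zeta^2\le\lambda$. The maps to $(\hat A_1,\dots,\hat A_K,\hat G)$ and to $(\hat\gamma-\bar\gamma)/\tau$ are thus $C$-Lipschitz. By Lemma 3 and integration along segments,

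$$f_1:=\sqrt\kappa\,u^\top\hat Qv\qquad\text{and}\qquad f_2:=u^\top(\hat\gamma-\bar\gamma)/\tau$$

are $C$-Lipschitz on this set.

On $\mathcal G$, the matrix $\Xi_k$ with rows $\xi_t^\top$, $t\in\mathcal I_k$, satisfies $\|\Xi_k\|^2\le(a+1)w$. For any two data sets in $\mathcal G$ it follows that $\|\hat V_k-\hat V_k'\|_F\le Cw^{-1/2}\|\Xi_k-\Xi_k'\|_F$. So $f_1$ and $f_2$ are $C/\sqrt n$-Lipschitz functions of $(\xi_t)_{t\in[n]}$ on $\mathcal G$.

Let $O:=R-P$, and consider the reflection $(X_t,\eta_t)\mapsto(OX_t,\eta_t)$ for all $t\in[n]$. We have $O\Sigma_tO=\Sigma_t$, and $\operatorname{Cov}(X_t,\eta_t)=\Sigma_t(\gamma_{0,t}-\bar\gamma_k)\in\mathcal S^{\rm res}$ for $t\in\mathcal I_k$. The reflection therefore preserves both the Gaussian law and $\mathcal G$. As $OG=G$, it sends $\hat A_k$ to $O\hat A_kO$ and $\hat G$ to $O\hat G$. Hence it sends $\hat Q$ to $O\hat QO$, and it sends $\hat\gamma-\bar\gamma$ to $O(\hat\gamma-\bar\gamma)$. Both $f_1$ and $f_2$ change sign.

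Extend $f_i$ from $\mathcal G$ to the whole space with the same Lipschitz constant (McShane's extension), and take its odd part under the reflection. The result agrees with $f_i$ on $\mathcal G$, is $C/\sqrt n$-Lipschitz, and has mean zero. Gaussian concentration gives

$$\mathbb P(\{|f_i|>x\}\cap\mathcal G)\le2e^{-nx^2/C}.$$

A union bound over nets for $u$ and $v$ gives the first bound in (11). Summing over an orthonormal basis of $\mathcal S^{\rm inv}$ gives the second.

**Step 4: conclusion.** Lemma 4, (11), $\mathbb P(\mathcal G^c)\le n^{-4}$ and $\kappa\le n$ give the first two claims of the theorem. On $\mathcal G$, (10) gives

$$|\hat P(\hat\gamma-\bar\gamma)|\le|P(\hat\gamma-\bar\gamma)|+C\tau\sqrt\nu\,\|\hat P-P\|.$$

Since $\nu\le\kappa_0\le2\kappa$, the event $\mathcal G$ contributes at most $C\tau^2p/n$ to the third claim.

On $\mathcal G^c$, either $\hat P=0$ or every $\hat\Sigma_k\succeq I/n$. In the latter case $|\hat\gamma_k-\bar\gamma_k|^2\le nw^{-1}\sum_{t\in\mathcal I_k}\eta_t^2$. As $\mathbb E\eta_t^4\le C\tau^4$, Cauchy–Schwarz bounds the contribution of $\mathcal G^c$ by $Cn\tau^2\,\mathbb P(\mathcal G^c)^{1/2}\le C\tau^2/n$. ∎

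### B.4 Proof of Theorem 3

Let $b$ be the distance from $\gamma_{0,t^*}$ to $\hat\beta^{\rm inv}+\hat{\mathcal S}^{\rm res}$ in the norm induced by $\Sigma_{t^*}$. By Assumption 1,

$$b^2\le a|\hat P(\gamma_{0,t^*}-\hat\gamma)|^2=a\big|(\hat P-P)(\gamma_{0,t^*}-\bar\gamma)-\hat P(\hat\gamma-\bar\gamma)\big|^2.$$

Theorem 2 gives $\mathbb Eb^2\le C\rho_n$.

Now condition on the historical data. Choose coordinates in which $\Sigma_{t^*}=I$ and $\hat{\mathcal S}^{\rm res}$ is spanned by the first $\hat r$ axes. This replaces $W$ by an orthogonal conjugate, so $\omega$ and $C_{\rm res}$ are unchanged. Split $\mathbf X^{\rm ad}=(\mathbf X_1,\mathbf X_2)$ and $\gamma_{0,t^*}-\hat\beta^{\rm inv}=(\theta_1,\theta_2)$ accordingly, so that $|\theta_2|=b$. With $\boldsymbol\epsilon$ the vector of adaptation errors,

$$\hat\gamma^{\rm ISD}-\gamma_{0,t^*}=\big(\mathbf X_1^\dagger(\mathbf X_2\theta_2+\boldsymbol\epsilon),\,-\theta_2\big).$$

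We have $|\mathbf X_1^\dagger\mathbf X_2\theta_2|^2\le\theta_2^\top W_{22}\theta_2/\lambda_{\min}(W)$ and $(W_{11})^{-1}\preceq(W^{-1})_{11}$. The conditional MSPE of $\hat\gamma^{\rm ISD}$ is thus at most

$$(1+\omega)b^2+\frac{\sigma^2}m\operatorname{tr}(\mathbb EW^{-1})_{11}.$$

The MSPE of OLS is $(\sigma^2/m)\operatorname{tr}\mathbb EW^{-1}$. By Jensen's inequality, $I\preceq\mathbb EW^{-1}\preceq C_{\rm res}I$. So the conditional MSPE is at most $C_{\rm res}\sigma^2\hat r/m+2\omega b^2$, and the conditional gain over OLS is at least $\sigma^2(p-\hat r)/m-2\omega b^2$. Take expectations, using $\mathbb E\hat r\le r+pn^{-4}$, $\sigma\le\tau$ and $C_{\rm res}\le\omega$. ∎

### B.5 Proof of Theorem 4

We keep the conditioning and coordinates of B.4. The entries of $\mathbf X^{\rm ad}$ are now independent standard Gaussians. Let $y:=\mathbf Y^{\rm ad}-\mathbf X^{\rm ad}\hat\beta^{\rm inv}$.

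Given $\mathbf X_1$, project $\mathbf X_2$ and $y$ onto the orthogonal complement of the range of $\mathbf X_1$. This produces a Gaussian regression with $m-\hat r$ observations, $\hat d$ covariates and parameter $\theta_2$. It is independent of $\mathbf X_1^\dagger(\mathbf X_2,\boldsymbol\epsilon)$. Let $\hat\theta_2$ be its OLS estimate.

The estimators ISD, OLS and JS all have error

$$\big(\mathbf X_1^\dagger(\mathbf X_2(\theta_2-\tilde\theta_2)+\boldsymbol\epsilon),\ \tilde\theta_2-\theta_2\big),$$

with $\tilde\theta_2$ equal to $0$, $\hat\theta_2$ and $\phi\hat\theta_2$, respectively. In each case $\tilde\theta_2$ depends only on the reduced regression. Since $\mathbb E\|\mathbf X_1^\dagger\|_F^2=\hat r/(m-\hat r-1)$, the conditional MSPE equals

$$\frac{\sigma^2\hat r}{m-\hat r-1}+\frac{m-1}{m-\hat r-1}\,\mathbb E|\tilde\theta_2-\theta_2|^2.\tag{13}$$

Taking $\tilde\theta_2=0$ and using $\mathbb Eb^2\le C\rho_n$ and $\mathbb P(\hat r\ne r)\le n^{-4}$ proves the bound for $\hat\gamma^{\rm ISD}$.

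Baranchik (1973) proves the following for a regression with $m'$ i.i.d. centered Gaussian observations and $j\ge3$ covariates, where $m'\ge j+2$. Let RSS and ESS be the residual and fitted sums of squares. Multiplying OLS by $1-c\,\mathrm{RSS}/\mathrm{ESS}$ does not increase its MSPE if $0<c<2(j-2)/(m'-j+2)$. For $\hat d\ge3$, our $\phi$ has this form in the reduced regression, where $m'-j=m-p$. For $\hat d\le2$, JS equals OLS. By (13), the first claim follows.

For the last bound, we first check that $\omega\le C$. By Halko et al. (2011, Proposition 10.4), for $x\ge1$,

$$\mathbb P\Big(\lambda_{\min}(W)^{-1/2}\ge\frac{em}{m-p+1}\,x\Big)\le x^{-(m-p+1)}.$$

As $m-p+1\ge\max(6,m/2)$, we get $\mathbb E\lambda_{\min}(W)^{-2}\le C$. Cauchy–Schwarz then gives $\omega\le C$.

Let $\hat d\ge3$ and condition also on $\mathbf X^{\rm ad}$. The fitted vector $z$ of the reduced regression is $\mathcal N(\mu,\sigma^2I_{\hat d})$, with $|\mu|\le|\mathbf X_2\theta_2|$. It is independent of $\mathrm{RSS}\sim\sigma^2\chi^2_{m-p}$. The risk formula of James and Stein (1961) is

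$$\mathbb E|\phi z-\mu|^2=\sigma^2\Big(\hat d-\frac{m-p}{m-p+2}\,\mathbb E\frac{(\hat d-2)^2}{\hat d-2+2U}\Big),\qquad U\sim\operatorname{Poisson}\Big(\frac{|\mu|^2}{2\sigma^2}\Big).$$

By Jensen's inequality, the inner expectation is at least $\hat d-2-|\mu|^2/\sigma^2$. Since $m-p\ge\hat d$, the risk is at most $4\sigma^2+|\mu|^2$. Adding the component in the range of $\mathbf X_1$,

$$\mathbb E\big[|\mathbf X^{\rm ad}(\hat\gamma^{\rm JS}-\gamma_{0,t^*})|^2\mid\mathbf X^{\rm ad}\big]\le\sigma^2(\hat r+4)+|\mathbf X_2\theta_2|^2.$$

This also holds for $\hat d\le2$, when the left-hand side is $\sigma^2p$. Dividing by $m\lambda_{\min}(W)$ and averaging over $\mathbf X^{\rm ad}$ bounds the conditional MSPE by $\omega(\sigma^2(\hat r+4)/m+b^2)$. Taking the expectation over the historical data finishes the proof. ∎

### B.6 Proof of Theorem 5

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12, with Pinsker's inequality). Suppose that laws indexed by $\theta\in\{\pm h\}^j$ have Kullback–Leibler divergences at most $I_0|\theta-\theta'|^2/2$, and that $h^2\le1/(4I_0)$. Then every estimator of $\theta$ has worst-case squared error at least $jh^2/4$.

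**Base model for $K>r$.** Let all covariances equal $I$, and let the historical noise variance be $\tau^2$. Choose $c_1,\dots,c_K\in\mathbb R^r$ with $\sum_kc_k=0$ and $K^{-1}\sum_kc_kc_k^\top=I$. Let $e_1,\dots,e_p$ be the standard basis. For a unit vector $v\perp e_2,\dots,e_r$, put $U_v:=(v,e_2,\dots,e_r)$ and

$$\gamma_{0,t}:=\tau\sqrt{2\kappa}\,U_vc_k\qquad(t\in\mathcal I_k).$$

Then $\bar\gamma=0$, $\mathcal S^{\rm res}=\operatorname{span}(v,e_2,\dots,e_r)$ and $\|\nabla Q\|_F^2=2\kappa\|RQ\|_F^2$. Hence Assumptions 2 and 3 and (3) hold.

**Base model for $3\le K\le r$.** Use instead $c_k\in\mathbb R^2$ and $U_v:=(v,e_2+\dots+e_r)$. Keep $\Sigma_{t^*}=I$, and take the historical covariance

$$\Sigma:=I+\sum_{j=2}^r(1+j/r)e_je_j^\top.$$

Its eigenvalues on $e_2,\dots,e_r$ are distinct, so $\mathcal S^{\rm res}$ is as before and Assumptions 2 and 3 hold. For off-diagonal $Q$, since $\kappa\le1$,

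$$\|\nabla Q\|_F^2\ge2\sum_{j=2}^r|Qe_j|^2+2\kappa|Qv|^2\ge\kappa\|Q\|_F^2.$$

On the $RQR$ block, $L$ is positive definite by Theorem 1, and up to a change of basis it depends only on $r$ and $\kappa$. This gives (3) for all sufficiently small $\kappa_0$.

In either base model, consider the following three subfamilies of $\mathcal P$.

1. Take $v=e_1$ and $\gamma_{0,t^*}=(\theta,0)$ with $\theta\in\{\pm h\}^r$. Here $I_0=m/\sigma^2$. The choice $h^2=\sigma^2/(4m)$ is admissible because $B^2\ge\sigma^2r/m$. The risk is at least $\sigma^2r/(16m)$.

2. Take $v=e_1$ and $\theta\in\{\pm h\}^d$. Add $(0,\theta)$ to all historical parameters, and set $\gamma_{0,t^*}=(0,\theta)$. Here $I_0=n/\tau^2+m/\sigma^2$. With $h^2=1/(4I_0)$, the risk is at least $c\min(\tau^2d/n,\sigma^2d/m)$.

3. For $\theta\in\{\pm h\}^d$, take $v=\sqrt{1-dh^2}\,e_1+(0,\theta)$ and $\gamma_{0,t^*}=Bv$. Here $I_0=2n\kappa+mB^2/\sigma^2$, and we take $h^2=\min\{1/(2d),1/(4I_0)\}$. The last $d$ coordinates of $\gamma_{0,t^*}$ equal $B\theta$. The risk is therefore at least $c\min(B^2,B^2d/(n\kappa),\sigma^2d/m)$.

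The minimax risk is at least the average of these three bounds. Since $\min(x,y+z)\le\min(x,y)+\min(x,z)$ for nonnegative numbers, this proves the theorem with $d$ in place of $p$. If $d\ge r$, then $p\le2d$. If $d<r$, then $\sigma^2p/m\le2\sigma^2r/m$, and the first subfamily suffices. ∎
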